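# On the optimal block size in random coordinate constrained descent for non-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-convex function of $n$ variables subject to linear equations and bounds. Without the equations, random coordinate descent reaches an $\varepsilon$-stationary point with $O(nL\Delta/\varepsilon^2)$ partial derivatives, where $L$ is a coordinate Lipschitz constant and $\Delta$ is the initial gap. Already for one sum constraint, the known bounds are at least quadratic in $n$. We remove this loss, up to a factor $\log n$, by redrawing the number of updated coordinates in every iteration from a heavy-tailed distribution. The result extends to any fixed number of equations with bounded circuit imbalance. Up to logarithmic factors, the rate is optimal among all randomized first-order algorithms, while uniformly sampled blocks of any fixed size cost at least $n^{3/2}L\Delta/\varepsilon^2$. For $m$ arbitrary equations we obtain the bound $O(\sqrt m\,n^{3/2}\log n\cdot L\Delta/\varepsilon^2)$, which contains no condition number.

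## 1 Introduction

Coordinate descent methods are attractive for large problems for two reasons. A partial derivative is often much cheaper than a gradient, and the step along a few coordinates may be $n$ times longer than a gradient step. A linear equation complicates matters, since a variable can then move only together with a partner. When the variables are also bounded, useful partners may be rare.

Nesterov [12] analysed random coordinate descent for convex problems. For non-convex problems with bounds only, Patrascu and Necoara [14] showed that $O(nU)$ partial derivatives suffice, where $U:=L\Delta/\varepsilon^2$. Linear equations without bounds are treated by Necoara, Nesterov and Glineur [9] and by Necoara and Takáč [11]. For convex problems one may also give up feasibility and use a primal-dual method [5].

Less is known about feasible methods when an equation and bounds occur together. Random pairs give a factor $n^2$ in the convex case [10], and the non-convex rate in [14] is no better. Greedy rules were studied by Tseng and Yun [20], Beck [1] and Ramesh et al. [15], but they inspect the whole gradient. For non-convex problems, the best bound in terms of $L$ that we know of is $O(n^2U)$ partial derivatives. The projected gradient method already achieves it.

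Following the experiments in [18], Ghaffari-Hadigheh, Sinjorgo and Sotirov [7] introduced the $q$-RCCD algorithm, which updates $q$ uniformly chosen coordinates. They observed large gains for $q>2$. Their stationarity measure changes with $q$, however, so their rate does not tell how $q$ should be chosen or how much can be gained.

We answer both questions. The block size should be random, with $\Pr(q\ge k)$ of order $1/k$, and the gain is almost a factor $n$. For the sum constraint, an iteration of our algorithm uses at most $4\log_2 n$ partial derivatives on average. Its guaranteed expected decrease is $1/18$ of the one known for problems without the equation (Theorem 4.5). The table gives the number of partial derivatives, divided by $U$ and up to constants, for the sum constraint with bounds.

| Method | Upper bound | Lower bound |
|---|---|---|
| $q$-RCCD [7], best choice of $q$ | $n^2$ | $n^2$ |
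| Uniform blocks of fixed size $q$, best step rule | $nq+n^2/q$ | $\rho\,(nq+n^2/q)$ |
| Uniform blocks of varying size | $n\log n$ | $\rho\,n\log n$ |
| Any randomized first-order algorithm | $n\log n$ | $\rho\,n$ |

The factor $\rho$ comes from a known lower bound in fixed dimension. It is at least inverse polylogarithmic by [13], and constant with the refinement in [21]; see Section 6.

Theorem 4.5 covers $m$ equations and a separable convex term, at a price that depends on the circuits of the constraint matrix. A second algorithm avoids this dependence and is still subquadratic in $n$ for fixed $m$ (Theorem 5.3).

Several ingredients are known. Our step is the $\ell_1$ steepest descent step of [15], restricted to a block. Conformal decompositions [16] were used for coordinate descent in [7, 10, 14, 20]. Lemma 4.2 is the sampling lemma behind Clarkson's algorithm [3, 6], and Lemma 5.1 is an $\varepsilon$-net argument [8]. Geometrically distributed levels appear in multilevel Monte Carlo [2], and stored derivatives with error bounds appear in [19]. The main new step is Proposition 4.4, which shows that a point is nearly stationary if random blocks of all dyadic sizes make little progress there.

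Section 2 presents the algorithm, Section 3 the stationarity measure, and Section 4 the convergence analysis. Arbitrary matrices are the subject of Section 5, and lower bounds that of Section 6.

## 2 A coordinate constrained descent algorithm with random block size

Let $m\ge1$ and $n\ge2$, and let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$. We consider
$$
\min_{x\in P}\ F(x):=f(x)+\sum_{i=1}^n h_i(x_i),\qquad P:=\{x\in\mathbb R^n: Ax=b,\ e\le x\le g\}. \tag{2.1}
$$
The bounds may be infinite. Each $h_i:\mathbb R\to\mathbb R$ is convex, and $f$ is continuously differentiable on a neighbourhood of $P$. All data except $f$ are known explicitly. We are given $x^0\in P$ with $F(x^0)-\inf_PF\le\Delta<\infty$.

The problem in [7] has $m=1$ and $h=0$. We call $A=\mathbf 1^\top$ the *sum constraint*. Both applications in [7] have this form. Any single equation with nonzero coefficients can be rescaled to it, in which case the constants below refer to the rescaled variables.

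**Assumption 1.** There is an $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$ for all $x,y\in P$.

This follows from the 2-coordinate Lipschitz condition of [7, 14], with $L$ the largest constant of a pair, by changing one coordinate at a time. The Euclidean Lipschitz constant of $\nabla f$ may be as large as $nL$. For the densest $k$-subgraph relaxation in [7], one can take $L=2$ for every graph.

For $x\in P$ and $J\subseteq[n]$, put
$$
S(x):=P-x,\qquad S_J(x):=\{d\in S(x): d_i=0\text{ for } i\notin J\},
$$
$$
\phi_i(s;x):=\partial_if(x)\,s+h_i(x_i+s)-h_i(x_i),\qquad \phi(d;x):=\sum_{i=1}^n\phi_i(d_i;x).
$$
The point $x$ is *stationary* if $\phi(d;x)\ge0$ for all $d\in S(x)$. Integration along a segment gives
$$
|F(x+d)-F(x)-\phi(d;x)|\le\tfrac L2\|d\|_1^2\qquad\text{for } d\in S(x). \tag{2.2}
$$
On a block $J$ we therefore solve the convex problem
$$
D_J(x):=\max_{d\in S_J(x)}\Big\{-\phi(d;x)-\tfrac L2\|d\|_1^2\Big\}. \tag{2.3}
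$$
It requires only the partial derivatives in $J$. By (2.2), a maximizer decreases $F$ by at least $D_J(x)\ge0$.

Let $K\ge1$ be the smallest integer with $2^{K+1}(m+1)\ge n$. For $j\in[K]$, define
$$
q_j:=\min\{n,\,2^{j+1}(m+1)\},\qquad p_j:=\begin{cases}2^{-j},&j<K,\\ 2^{1-K},&j=K.\end{cases}
$$

> **Algorithm 1.** Input: $x^0\in P$ and $L$. For $t=0,1,\dots$:
> 1. Draw $j\in[K]$ with probability $p_j$.
> 2. Draw $J$ uniformly among the subsets of $[n]$ of size $q_j$.
> 3. Compute a maximizer $d$ of (2.3) at $x^t$, and set $x^{t+1}:=x^t+d$.

The expected block size satisfies
$$
\mathbb E|J|\le\min\{n,\ 2(m+1)(K+1)\}\le2(m+1)\log_2n. \tag{2.4}
$$

**Remark 2.1.** For the sum constraint and $h=0$, problem (2.3) is solved by sorting in $O(|J|\log|J|)$ operations [15]. An iteration then takes $O(\log^2n)$ expected operations besides the derivative evaluations.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\bar D_q(x)$ for the mean of $D_J(x)$ over all $J$ of size $q$. This mean is nondecreasing in $q$.

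An *elementary vector* is a nonzero vector of $\ker A$ with inclusion-minimal support. We use the following variant of the circuit imbalance [4]:
$$
\kappa:=\max\big\{\|c\|_1/|c_i| : c\text{ elementary},\ c_i\neq0\big\},
$$
with $\kappa:=1$ if $\ker A=\{0\}$. One equation with coefficients in $\{0,\pm1\}$ has $\kappa\le2$. A totally unimodular matrix has $\kappa\le m+1$. Algorithm 1 does not need to know $\kappa$.

## 3 Stationarity measure

We measure stationarity by
$$
M(x):=\max_{d\in S(x)}\Big\{-\phi(d;x)-\tfrac L2\|d\|^2\Big\}. \tag{3.1}
$$
The maximizer $d_L(x)$ is the proximal gradient step with the long step size $1/L$. We call $x\in P$ *$\varepsilon$-stationary* if $2LM(x)\le\varepsilon^2$. When $h=0$ and $P$ is affine, this says that the projected gradient has norm at most $\varepsilon$. Without equations, the standard guarantee for one random coordinate step is an expected decrease of $M(x)/n$, see [14, inequality (10)]. This is our benchmark.

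**Lemma 3.1.** *We have $M(x)\ge\frac L2\|d_L(x)\|^2$, and $M(x)=0$ if and only if $x$ is stationary. The function $M$ is lower semicontinuous on $P$.*

*Proof.* The objective in (3.1) is $L$-strongly concave and vanishes at $0$, which gives the inequality. Stationarity clearly implies $M(x)=0$. If $\phi(d;x)<0$ for some $d\in S(x)$, then the objective is positive at $\theta d$ for small $\theta>0$. Finally, substituting $d=y-x$ writes $M$ as a supremum over $y\in P$ of continuous functions of $x$. ∎

**Remark 3.2.** The measure $M_q$ in [7] uses a step shortened by the factor $\mu=\binom{n-1}{q-1}$. If all block constants equal $L'$ and this step meets no bound, then $M_q$ is the norm of the projected gradient divided by $\mu\sqrt{L'}$. Rates in $M_q$ for different $q$ thus concern different quantities. The measure (3.1) does not depend on $q$.

Our proofs work with multipliers. For $\lambda\in\mathbb R^m$ and $\tau\ge0$, let
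$$
\sigma_i(\lambda,\tau;x):=\sup\big\{-\phi_i(s;x)-(\lambda^\top a_i)s-\tau|s| : e_i\le x_i+s\le g_i\big\}\in[0,\infty].
$$
This is a closed convex function of the scalar $\lambda^\top a_i$, and it is nonincreasing in $\tau$. Every $d\in S_J(x)$ satisfies $Ad=0$. Hence, for all $\lambda$ and all $\tau_i\ge0$,
$$
-\phi(d;x)\le\sum_{i\in J}\big(\sigma_i(\lambda,\tau_i;x)+\tau_i|d_i|\big)\qquad\text{for } d\in S_J(x). \tag{3.2}
$$
The next lemma is a converse.

**Lemma 3.3.** *Let $x\in P$ and $J\subseteq[n]$.*

*(a) Let $\eta>0$ and $B,\tau_i\ge0$. Suppose that $-\phi(d;x)-\sum_i\tau_i|d_i|\le B$ for all $d\in S_J(x)$ with $\|d\|_1\le\eta$. Then there is a $\lambda$ with $\sum_{i\in J}\sigma_i(\lambda,\tau_i+B/\eta;x)\le B$.*

*(b) If $\tau>0$ and $D_J(x)\le\tau^2/(2L)$, then there is a $\lambda$ with $\sum_{i\in J}\sigma_i(\lambda,\tau;x)\le D_J(x)$.*

*Proof.* (a) The function $\psi(d):=-\phi(d;x)-\sum_i\tau_i|d_i|$ is concave and $\psi(0)=0$. For $d\in S_J(x)$ with $\|d\|_1>\eta$, it follows that
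$$
\psi(d)\le\frac{\|d\|_1}{\eta}\,\psi\Big(\frac{\eta d}{\|d\|_1}\Big)\le\frac B\eta\|d\|_1 .
$$
So the finite concave function $\psi(d)-(B/\eta)\|d\|_1$ is at most $B$ on the whole nonempty polyhedron $S_J(x)$. All constraints are affine, so there is a multiplier $\lambda$ for $Ad=0$ with no duality gap [17, Theorem 28.2]. The supremum of the Lagrangian over the bounds is the stated sum.

(b) Apply (a) with $\eta=\tau/L$, $\tau_i=\tau/2$ and $B=D_J(x)$. The hypothesis holds because $\frac L2\|d\|_1^2\le\frac\tau2\|d\|_1$ when $\|d\|_1\le\eta$. Moreover, $B/\eta\le\tau/2$. ∎

## 4 Convergence analysis of Algorithm 1

We begin with two known results. A vector $c$ is *conformal* to $d$ if $c_id_i>0$ whenever $c_i\ne0$.

**Proposition 4.1** ([16]). *Every $d\in\ker A$ is a sum of elementary vectors that are conformal to $d$.*

**Lemma 4.2** (cf. [3, 6]). *Let $C_1,\dots,C_{q+1}$ be independent, identically distributed random closed convex subsets of $\mathbb R^m$. When $C_1\cap\dots\cap C_q\neq\emptyset$, let $\hat\lambda$ be its point of least norm. Then*
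$$
\Pr\big(C_1\cap\dots\cap C_q\ne\emptyset\ \text{ and }\ \hat\lambda\notin C_{q+1}\big)\le\frac{m+1}{q+1}.
$$

*Proof.* Let $r\in[0,\infty]$ be the distance from the origin to the intersection of all $q+1$ sets. Call an index $k$ extreme if some $\lambda_k\in\bigcap_{l\ne k}C_l$ has $\|\lambda_k\|<r$.

Suppose that $m+2$ indices are extreme. By Radon's theorem, they split into two disjoint parts such that the convex hulls of the corresponding points $\lambda_k$ share a point. Each index $l$ is absent from one of the parts, so this point lies in every $C_l$. Its norm is less than $r$, which is impossible.

Thus at most $m+1$ indices are extreme. By symmetry, $q+1$ is extreme with probability at most $(m+1)/(q+1)$. The event in the statement makes $q+1$ extreme, because the point of least norm is unique. ∎

We now show that if blocks of size $q$ make little progress, then one multiplier suits all but $O(mn/q)$ coordinates.

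**Lemma 4.3.** *Let $x\in P$, $q\in[n]$, $B>2\bar D_q(x)$ and $\tau=\sqrt{2LB}$. Then there is a $\lambda\in\mathbb R^m$ with*
$$
\sum_{i=1}^n\min\{\sigma_i(\lambda,\tau;x),\,B\}\le\frac{2(m+1)n}{q}\,B .
$$

*Proof.* Write $\sigma_i(\lambda)$ for $\sigma_i(\lambda,\tau;x)$. For $k\in[q+1]$, draw $i_k\in[n]$ and $u_k\in[0,1]$ uniformly, all independently, and set
$$
C_k:=\{\lambda:\sigma_{i_k}(\lambda)\le u_kB\}.
$$
Complete $\{i_1,\dots,i_q\}$ to a set $J$ of size $q$ by adding uniformly chosen indices. By symmetry, $J$ is uniformly distributed, and given $J$, each $i_k$ with $k\le q$ is uniform on $J$.

Suppose that $D_J(x)\le B$. Lemma 3.3(b) gives a $\lambda_J$, depending only on $J$, with $\sum_{i\in J}\sigma_i(\lambda_J)\le D_J(x)$. Hence $\Pr(\lambda_J\notin C_k\mid J)\le D_J(x)/(qB)$ for $k\le q$, and
$$
\Pr(C_1\cap\dots\cap C_q=\emptyset\mid J)\le D_J(x)/B .
$$
This inequality is trivial when $D_J(x)>B$. Averaging over $J$ shows that the intersection is nonempty with probability greater than $1/2$.

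Condition on the first $q$ pairs $(i_k,u_k)$, and suppose that the intersection is nonempty. The probability that $\hat\lambda\notin C_{q+1}$ is then
$$
\frac1{nB}\sum_{i=1}^n\min\{\sigma_i(\hat\lambda),B\}.
$$
By Lemma 4.2, this is at most $2(m+1)/(q+1)$ for some outcome. Its $\hat\lambda$ is the required multiplier. ∎

The multipliers obtained for different $q$ need not be close to each other. We combine them by splitting the step $d_L(x)$ into one part for each block size.

**Proposition 4.4.** *For every $x\in P$,*
$$
M(x)\le(4\kappa^2+2)\,n\sum_{j=1}^K2^{-j}\bar D_{q_j}(x).
$$

*Proof.* Choose $B_j>2\bar D_{q_j}(x)$, and put $\tau_j:=\sqrt{2LB_j}$ and $N_j:=2^{-j}n$. For each $j\in[K]$ there are a multiplier $\lambda_j$ and an exceptional set $X_j\subseteq[n]$ with
$$
|X_j|\le N_j,\qquad\sum_{i\notin X_j}\sigma_i(\lambda_j,\tau_j;x)\le N_jB_j. \tag{4.1}
$$
For $j<K$ we have $2(m+1)n/q_j=N_j$. We then take $\lambda_j$ from Lemma 4.3 and set $X_j:=\{i:\sigma_i(\lambda_j,\tau_j;x)>B_j\}$. For $j=K$ we have $q_K=n$ and $N_K\ge1$. We then apply Lemma 3.3(b) to $J=[n]$ and set $X_K:=\emptyset$. With $X_0:=[n]$, it holds that $|X_{j-1}|\le2N_j$ for all $j\in[K]$.

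Decompose $d:=d_L(x)$ by Proposition 4.1. The *level* of a summand is the smallest $j\in[K]$ such that its support avoids $X_j$. Let $d^j$ be the sum of the summands of level $j$. By conformality, $d^j_i=\theta_{ij}d_i$ with $\theta_{ij}\ge0$ and $\sum_j\theta_{ij}=1$. In particular, $d^j\in S_{[n]\setminus X_j}(x)$.

The function $\chi_i(s):=\phi_i(s;x)+\frac L2s^2$ is convex and vanishes at $0$. Thus $\sum_j\chi_i(d_i^j)\le\chi_i(d_i)$, and
$$
M(x)\le\sum_{j=1}^K\Big(-\phi(d^j;x)-\tfrac L2\|d^j\|^2\Big). \tag{4.2}
$$

The support of a summand $c$ of level $j$ meets $X_{j-1}$, so $\|c\|_1\le\kappa\sum_{i\in X_{j-1}}|c_i|$. There is no cancellation among the summands. Therefore
$$
\|d^j\|_1\le\kappa\sum_{i\in X_{j-1}}|d^j_i|\le\kappa\sqrt{2N_j}\,\|d^j\| .
$$
Together with (3.2) and (4.1), this gives
$$
-\phi(d^j;x)-\tfrac L2\|d^j\|^2\le N_jB_j+\tau_j\kappa\sqrt{2N_j}\,\|d^j\|-\tfrac L2\|d^j\|^2\le(1+2\kappa^2)N_jB_j .
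$$
Insert this in (4.2) and let each $B_j$ decrease to $2\bar D_{q_j}(x)$. ∎

Our main result follows.

**Theorem 4.5.** *Under Assumption 1, the iterates of Algorithm 1 are feasible, the values $F(x^t)$ are nonincreasing, and*
$$
\mathbb E\big[F(x^{t+1})\mid x^t\big]\le F(x^t)-\frac{M(x^t)}{(4\kappa^2+2)\,n}. \tag{4.3}
$$
*Consequently:*

*(a) Almost surely, $M(x^t)\to0$ and every accumulation point is stationary.*

*(b) For $T=\lceil6(4\kappa^2+2)nU\rceil$, a uniformly chosen point among $x^0,\dots,x^{T-1}$ is $\varepsilon$-stationary with probability at least $2/3$. For $U\geq1$, the expected number of partial derivatives is*
$$
O\big(m\kappa^2\,n\log n\cdot L\Delta/\varepsilon^2\big).
$$

*For the sum constraint, the denominator in (4.3) is $18n$.*

*Proof.* By (2.2), the expected decrease is at least $\sum_jp_j\bar D_{q_j}(x^t)$. Since $p_j\ge2^{-j}$, Proposition 4.4 gives (4.3). Summation yields
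$$
\sum_{t\ge0}\mathbb E\,M(x^t)\le(4\kappa^2+2)\,n\Delta .
$$
Hence $\sum_tM(x^t)$ is almost surely finite, and Lemma 3.1 gives (a). Part (b) follows from Markov's inequality and (2.4). ∎

Proposition 4.4 also shows what the step (2.3) achieves when the block size is kept fixed.

**Theorem 4.6.** *For the sum constraint and $2\le q\le n$,*
$$
M(x)\le18\,\big(n+24n^2/q^2\big)\,\bar D_q(x).
$$
*With blocks of fixed size $q$, Algorithm 1 therefore needs $O((n+n^2/q^2)U)$ iterations.*

*Proof.* Let $|J'|=q'\ge q$, and let $d$ attain $D_{J'}(x)$. Decompose $d$ by Proposition 4.1. Each summand has exactly two nonzero entries. Draw a uniform $q$-subset $J$ of $J'$, and let $\tilde d\in S_J(x)$ be the sum of the summands supported in $J$.

Each summand is kept with probability $p=\frac{q(q-1)}{q'(q'-1)}\ge\frac{q^2}{2q'^2}$. Thus $\tilde d_i=\theta_id_i$ with $\theta_i\in[0,1]$ and $\mathbb E\theta_i=p$. Convexity gives $\mathbb E\phi(\tilde d;x)\le p\,\phi(d;x)$. Also, $\mathbb E\|\tilde d\|_1^2\le\|d\|_1\,\mathbb E\|\tilde d\|_1=p\|d\|_1^2$. Averaging over $J'$ gives $\bar D_q(x)\ge p\bar D_{q'}(x)$.

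Together with monotonicity, this shows that $\bar D_{q_j}(x)\le(1+2q_j^2/q^2)\bar D_q(x)$ for all $j$. Now apply Proposition 4.4, using $2^{-j}q_j\le4$ and $\sum_jq_j\le3n$. ∎

## 5 Arbitrary constraint matrices

When $\kappa$ is large, a few variables may be needed as partners for all the others, and a small uniform block rarely contains them. In this section we keep old partial derivatives, so that such variables remain available. A penalty on their movement covers the error in the stored values. Set
$$
R:=\max\Big\{1,\Big\lfloor\frac{\sqrt{n/(m+2)}}{\ln(5n)}\Big\rfloor\Big\},\qquad q:=\Big\lceil\frac nR\Big\rceil,\qquad\eta:=\frac{\varepsilon}{7L\sqrt n}.
$$

> **Algorithm 2.** Starting from $x^0$, repeat the following round. Let $y^0$ be the current point.
> 1. Evaluate and store $\nabla f(y^0)$. If $y^0$ is $\varepsilon$-stationary, output it and stop.
> 2. Draw independent uniform $q$-subsets $J_1,\dots,J_{R-1}$ of $[n]$.
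> 3. For $t=0,\dots,R-1$:
>    - If $t\ge1$, replace the stored derivatives in $J_t$ by their values at $y^t$.
>    - Let $\alpha_i\in\{0,\dots,t\}$ be the age of the $i$th stored derivative. Let $\hat\phi$ be $\phi(\cdot\,;y^t)$ with the stored derivatives in place of $\nabla f(y^t)$.
>    - Compute the value $v_t$ and a solution $d$ of
>    $$\max\Big\{-\hat\phi(d)-L\eta\sum_i\alpha_i|d_i| : d\in S(y^t),\ \|d\|_1\le\eta\Big\}.$$
>    - If $v_t\le L\eta^2$, the round *stalls* and ends at $y^t$. Otherwise set $y^{t+1}:=y^t+d$.

Every step has $\ell_1$-length at most $\eta$, so Assumption 1 gives
$$
|\hat\phi(d)-\phi(d;y^t)|\le L\eta\sum_i\alpha_i|d_i|. \tag{5.1}
$$
By (2.2), each step decreases $F$ by at least $L\eta^2/2$. It remains to understand the rounds that stall.

In the next two lemmas we fix a round, and we rescale $x$ and $F$ so that $L=\eta=1$. For $1\le r\le R-1$ such that $y^r$ is reached, and for $1\le k\le R-r$, define
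$$
V_{r,0}(\lambda):=\{i:\sigma_i(\lambda,1;y^r)>1\},\qquad V_{r,k}(\lambda):=\{i:\sigma_i(\lambda,3k;y^r)>6Rk\}.
$$
Put $\bar k:=\max\{k,1\}$ and $N:=(m+2)\ln(5n)\,n/q$. We call the round *good* if, for all such $r$, all $0\le k\le R-r$ and all $\lambda\in\mathbb R^m$,
$$
V_{r,k}(\lambda)\cap(J_r\cup\dots\cup J_{r+\bar k-1})=\emptyset\quad\Longrightarrow\quad|V_{r,k}(\lambda)|\le N/\bar k .
$$

**Lemma 5.1.** *Given the earlier rounds, a round is good with probability at least $1/2$.*

*Proof.* Fix $r$ and $k$. Condition on $J_1,\dots,J_{r-1}$, which determine $y^r$. The condition $i\notin V_{r,k}(\lambda)$ says that $\lambda^\top a_i$ lies in a fixed closed interval. So $V_{r,k}(\lambda)$ is determined by the signs of at most $2n$ affine functions of $\lambda$. The standard count of faces in a hyperplane arrangement bounds the number of sign vectors by $\sum_{j\le m}2^j\binom{2n}{j}\le(5n)^m$.

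A fixed set with more than $N/\bar k$ elements is missed by $\bar k$ independent $q$-subsets with probability at most $\exp(-qN/n)=(5n)^{-m-2}$. There are at most $R^2\le n^2$ pairs $(r,k)$. A union bound shows that the round fails to be good with probability at most $1/25$. ∎

**Lemma 5.2.** *If a good round stalls at $x=y^t$ and $F(y^0)-F(x)\le R/2$, then $M(x)\le22n$.*

*Proof.* By (5.1) and $v_t\le1$, we have $-\phi(d;x)-2\sum_i\alpha_i|d_i|\le1$ for all $d\in S(x)$ with $\|d\|_1\le1$. Lemma 3.3(a) gives a $\lambda$ with
$$
\sum_is_i\le1,\qquad\text{where } s_i:=\sigma_i(\lambda,2\alpha_i+1;x). \tag{5.2}
$$
Put $w_i:=\inf_{\tau\ge0}\{\sigma_i(\lambda,\tau;x)+\tau^2/2\}$. Inequality (3.2) implies $M(x)\le\sum_iw_i$. If $t=0$, then every $w_i$ is at most $3/2$ and we are done. So let $t\ge1$, which forces $R\ge2$.

By (5.2), the set $V_{t,0}(\lambda)$ is disjoint from $J_t$. Hence
$$
|\{i:w_i>3/2\}|\le N. \tag{5.3}
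$$
We claim that also
$$
|\{i:w_i>20Rk\}|\le N/k\qquad\text{for } 1\le k\le R. \tag{5.4}
$$
If $k>t$, then $2\alpha_i+1\le2k$ for all $i$. So $w_i\le1+2k^2$, and the set in (5.4) is empty. This includes the case $k=R$.

Now let $k\le t$, and put $r:=t-k+1$ and $z:=y^r$. Then $\|z-x\|_1\le k-1$. The samples $J_r,\dots,J_t$ are independent of $z$ but not of $x$, so we transfer information between these two points. Define
$$
\ell_i:=\phi_i(z_i-x_i;x)+(\lambda^\top a_i)(z_i-x_i).
$$
The definition of $s_i$ gives $-\ell_i\le s_i+2R|z_i-x_i|$. So the negative parts of the $\ell_i$ sum to at most $1+2R(k-1)\le2Rk$. On the other hand, $A(z-x)=0$ and (2.2) give
$$
\sum_i\ell_i=\phi(z-x;x)\le F(z)-F(x)+k^2/2\le Rk .
$$
Consequently $-2Rk\le\ell_i\le3Rk$ for every $i$.

For $y\in\{x,z\}$ and $e_i\le u\le g_i$, write $G^y_i(u):=-\phi_i(u-y_i;y)-(\lambda^\top a_i)(u-y_i)$. Then $\sigma_i(\lambda,\tau;y)=\sup_u\{G_i^y(u)-\tau|u-y_i|\}$, and
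$$
G_i^z(u)=G_i^x(u)+\ell_i+\big(\partial_if(z)-\partial_if(x)\big)(z_i-u).
$$
Both $|\partial_if(z)-\partial_if(x)|$ and $|z_i-x_i|$ are at most $k$. The triangle inequality therefore yields
$$
\sigma_i(\lambda,3k;z)\le\sigma_i(\lambda,2k;x)+\ell_i+2k^2, \tag{5.5}
$$
$$
\sigma_i(\lambda,4k;x)\le\sigma_i(\lambda,3k;z)-\ell_i+4k^2. \tag{5.6}
$$

An index $i\in J_r\cup\dots\cup J_t$ has $\alpha_i\le k-1$. By (5.2) and (5.5), it satisfies $\sigma_i(\lambda,3k;z)\le1+3Rk+2k^2\le6Rk$. Since the round is good, $|V_{r,k}(\lambda)|\le N/k$. For $i\notin V_{r,k}(\lambda)$, inequality (5.6) gives $\sigma_i(\lambda,4k;x)\le12Rk$, and thus $w_i\le12Rk+8k^2\le20Rk$. This proves (5.4).

Since $w_i\le20R^2$, we have
$$
w_i\le\frac32+20R\Big(\mathbb 1[w_i>3/2]+\sum_{k=1}^{R-1}\mathbb 1[w_i>20Rk]\Big).
$$
Summing over $i$ and using (5.3) and (5.4), we obtain $M(x)\le\frac32n+20RN(2+\ln R)$. Finally,
$$
RN\le(m+2)\ln(5n)R^2\le n/\ln(5n),
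$$
and $2+\ln R\le\ln(5n)$ because $2\le R\le\sqrt n$. ∎

**Theorem 5.3.** *Let Assumption 1 hold, and let $A\in\mathbb R^{m\times n}$ be arbitrary. Algorithm 2 is a feasible descent method that almost surely stops at an $\varepsilon$-stationary point. Its expected number of partial derivatives is*
$$
O\big(n+\sqrt m\;n^{3/2}\log n\cdot L\Delta/\varepsilon^2\big),
$$
*where the implied constant is absolute.*

*Proof.* We return to the original units. By Lemma 5.2, a good round either decreases $F$ by at least $RL\eta^2/2$, or ends at a point $x$ with $2LM(x)\le44nL^2\eta^2\le\varepsilon^2$. In the second case the algorithm stops at the next test.

Hence there are at most $2\Delta/(RL\eta^2)+1=98nU/R+1$ good rounds. By Lemma 5.1, the expected number of rounds is at most twice this number. A round uses at most $3n$ partial derivatives, and the final test uses $n$. The bound follows from $1/R\le2\sqrt{(m+2)/n}\,\ln(5n)$. ∎

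**Remark 5.4.** Theorem 5.3 counts derivative evaluations. The subproblems of Algorithm 2, which are linear programs when $h=0$, involve all $n$ variables. The method is thus of interest when derivatives dominate the cost.

## 6 Lower bounds

### 6.1 The $q$-RCCD algorithm

On a uniform block $J$ of size $q$, the algorithm of [7] minimizes $\phi(d;x)+\frac{L_J}2\|d\|^2$ over $S_J(x)$. Here $L_J$ is a Euclidean Lipschitz constant of $\nabla_Jf$ with respect to the variables in $J$. The cases $q=2$ and $q=n$ are the pairwise method of [14] and the projected gradient method.

**Proposition 6.1.** *Let $U>2$. There is an instance with the sum constraint on which, for every $q$, the $q$-RCCD algorithm needs at least $n^2(U/2-1)$ partial derivatives in expectation to reach an $\varepsilon$-stationary point.*

*Proof.* Take $b=0$, $h=0$, $x^0=0$ and
$$
f(x)=\varepsilon(x_1-x_2)+2\varepsilon\sum_{i\ge3}x_i+\tfrac L2(\mathbf 1^\top x)^2 .
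$$
The bounds are $|x_1|,|x_2|\le\Delta/(2\varepsilon)$, and $0\le x_i\le1$ for $i\ge3$. Assumption 1 holds, the initial gap is $\Delta$, and $L_J\ge qL$.

On $P$, the gradient equals $(\varepsilon,-\varepsilon,2\varepsilon,\dots,2\varepsilon)$. The variables with $i\ge3$ therefore stay at zero, and the iterate moves only if $\{1,2\}\subseteq J$. This event has probability at most $q^2/n^2$, and it increases $x_2=-x_1$ by at most $\varepsilon/(qL)$.

As long as $x_2\le\Delta/(2\varepsilon)-\varepsilon/L$, we have $2LM(x)\ge2\varepsilon^2$. So at least $q(U/2-1)$ moves are needed, and each costs at least $n^2/q$ derivatives in expectation. ∎

### 6.2 Arbitrary step rules

The remaining bounds hold for every step rule. We derive them from a lower bound in fixed dimension.

Consider functions $\varphi:\mathbb R^7\to\mathbb R$ with $1$-Lipschitz gradient and $\varphi(0)-\inf\varphi\le V$. Let $Q(V)$ be the infimum of the worst-case expected number of value-and-gradient queries, over all randomized algorithms that find a point with $\|\nabla\varphi\|\le1$ with probability at least $2/3$. By rescaling, Lipschitz constant $L$, gap $\Delta$ and accuracy $\delta$ correspond to $V=L\Delta/\delta^2$.

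**Theorem 6.2** (Ou, Paudice and Wang [13, Theorem 4]). *There are constants $c>0$ and $\zeta\ge0$ such that $Q(V)\ge cV/(\ln V)^\zeta$ for all sufficiently large $V$.*

Define
$$
\rho:=\min_{s\in[n]}\frac{Q(sU/8)-1}{sU}.
$$
Once $U$ exceeds an absolute constant, Theorem 6.2 gives $\rho=\Omega\big(1/\ln^\zeta(nU)\big)$. As reported in [13, Section 1.6], the independent bound of Zhou, Liu and Suzuki [21, Theorem 7] has no logarithmic loss in dimension seven, which makes $\rho=\Omega(1)$. This refinement matters only for the sharpness of logarithmic factors.

An *oblivious block method* first draws a number of iterations $T$ and block sizes $q^{(1)},\dots,q^{(T)}$. Their joint distribution may depend only on $n,m,L,\Delta$ and $\varepsilon$. In iteration $t$, the method draws a uniform block of size $q^{(t)}$ and moves to any feasible point that differs from the current one only on this block. It may use the explicit data, and the values and gradients of $f$ at all iterates so far. Its *cost* is $\mathbb E\sum_tq^{(t)}$. Both $q$-RCCD and Algorithm 1, run for a prescribed number of iterations, are of this type.

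**Theorem 6.3.** *Let $n\ge16$. Consider algorithms that return an $\varepsilon$-stationary point with probability at least $2/3$ on every instance with the sum constraint.*

*(a) Every such algorithm needs at least $\rho\lfloor n/8\rfloor U$ queries in expectation on some instance, even if a query returns $f$ and its full gradient.*

*(b) An oblivious block method with fixed block size $q$ has $\mathbb ET\ge\rho U\max\{\lfloor n/8\rfloor,\ n^2/(64q^2)\}$. Its cost is thus $\Omega(\rho\,n^{3/2}U)$.*

*(c) Every oblivious block method has cost at least $\frac1{32}\rho\,U\,n\log_2(n/8)$.*

*Proof.* Let $1\le s\le n/8$, and choose disjoint sets $I_0,\dots,I_7\subseteq[n]$ of size $s$. The variables in these sets are free, and all others have $e_i=g_i=0$. Take $b=0$, $h=0$, $x^0=0$ and
$$
f(x):=\varphi(y(x)),\qquad y_k(x):=\sum_{i\in I_k}x_i\quad(k=1,\dots,7), \tag{6.1}
$$
where $\varphi$ has $L$-Lipschitz gradient and gap at most $\Delta$. Assumption 1 holds because $\|y(x)-y(x')\|\le\|x-x'\|_1$.

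With $v:=\nabla\varphi(y(x))$, we have
$$
2LM(x)=s\big(\|v\|^2-(\mathbf 1^\top v)^2/8\big)\ge s\|v\|^2/8 .
$$
An $\varepsilon$-stationary point thus gives $\|v\|^2\le8\varepsilon^2/s$, so finding one requires $Q(sU/8)$ queries to $\varphi$. One query to $f$ is simulated by one query to $\varphi$. Taking $s=\lfloor n/8\rfloor$ proves (a).

To simulate an oblivious block method, we query $\varphi$ at the start and after each iteration whose block contains at least two free variables. In all other iterations the iterate cannot move. A union bound over pairs gives
$$
\mathbb E\sum_t\min\big\{1,(8sq^{(t)}/n)^2\big\}\ge Q(sU/8)-1\ge\rho sU. \tag{6.2}
$$
The choices $s=\lfloor n/8\rfloor$ and $s=1$ prove (b).

For (c), divide (6.2) by $s$ and sum over all powers of two with $1\le s\le n/8$. There are at least $\log_2(n/8)$ of them. For each $q$, summing two geometric series gives
$$
\sum_s\frac1s\min\Big\{1,\Big(\frac{8sq}n\Big)^2\Big\}=\frac{8q}n\sum_s\min\Big\{\frac n{8sq},\frac{8sq}n\Big\}\le\frac{32q}n .
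$$
Hence $\frac{32}n\,\mathbb E\sum_tq^{(t)}\ge\rho U\log_2(n/8)$. ∎

The fixed variables in this proof model variables that are held at a bound, like those in Proposition 6.1. Parts (b) and (c) do not apply to methods that learn to avoid such variables.

Finally, the factor $\kappa^2$ in Theorem 4.5 cannot be avoided with uniform blocks.

**Proposition 6.4.** *For every integer $1\le s\le n/7-1$, there is a matrix with $m=7$ and $\kappa=1+\sqrt s$ for which every oblivious block method with success probability at least $2/3$ has cost at least $\rho\kappa^2nU/28$.*

*Proof.* Use (6.1) without bounds. Choose seven variables $z_1,\dots,z_7$ outside $I_1,\dots,I_7$, and impose the equations $y_k(x)=\sqrt s\,z_k$. Then $\kappa=1+\sqrt s$ and $2LM(x)=s\|v\|^2/2\ge s\|v\|^2/8$.

The vector $y(x)$ can change only when the block contains some $z_k$, which has probability at most $7q^{(t)}/n$. As in (6.2), the cost is at least $\rho snU/7$. Since $s\ge\kappa^2/4$, the claim follows. ∎

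For $s$ of order $n$ this cost is $\Omega(\rho n^2U)$. On arbitrary matrices, Algorithm 2 therefore has a smaller exponent of $n$ than any oblivious block method.

## 7 Conclusions

Adding a sum constraint to a bound-constrained non-convex problem costs random coordinate descent only a factor $O(\log n)$, provided that the block size is random and the step is taken in the $\ell_1$-norm (Theorem 4.5). The same holds for any fixed number of equations with bounded circuit imbalance. For the sum constraint, no first-order algorithm improves on this rate by more than logarithmic factors (Theorem 6.3).

With a fixed block size, the worst-case number of iterations falls quadratically in $q$ until $q\approx\sqrt n$ and then stays of order $nU$, up to the factor $\rho$ (Theorems 4.6 and 6.3). This agrees qualitatively with the benefit of intermediate block sizes seen in [7]. We have not tested the new algorithms numerically.

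For arbitrary matrices with a fixed number of rows, Theorem 5.3 lowers the exponent of $n$ from $2$ to $3/2$. Whether it can be lowered to $1$ remains open.
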